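# Provable Fingerprints of Smooth Fractional-Rate Autoencoders Under Unknown Short-Range Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Passive attribution relies on traces that a generative model leaves in its samples, but better training might remove these traces. We prove that, for a class of latent generative models, it cannot. Consider a smooth convolutional decoder with stride $s$ and $q$ latent channels, where $s^2$ does not divide $q$. Let the prior be stationary on the latent grid, non-degenerate and of short range. Suppose that a smooth local encoder recovers its latents up to a small inverse-polynomial error. Then, whatever the weights, the generated images carry a periodic fingerprint of inverse-polynomial strength. We construct a polynomial-time detector that depends on the autoencoder alone. Under finite-range dependence, it separates one sufficiently large generated image from every shift-invariant source and tolerates small perturbations. The obstruction is statistical: a prior built from domino tilings hides the fingerprint by means of long-range correlations. Without any encoder, we show that an exact fingerprint persists for every non-constant analytic decoder with $q<s^2$ and every prior with a density.

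## 1. Introduction

Generated images can often be traced to their source without a watermark. For example, FLIPAD (Laszkiewicz et al., 2024) inverts the final layer of a generator and applies anomaly detection to the result. Its theory concerns the inversion step. That generated images contain a trace at all is, there as elsewhere, an empirical finding.

The best-known traces are the periodic patterns caused by upsampling. They are sometimes described as a property of the architecture, independent of the weights (Afchar et al., 2025). However, spectral artifacts can be suppressed (Chandrasegaran et al., 2021), and decoders are now trained to avoid aliasing (Zhou et al., 2025). Latent generative models raise a further difficulty, since anyone who holds the decoder can fine-tune or replace the prior. A lasting guarantee must therefore hold for all weights and for priors that the detector has never seen.

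In this work, we give such a guarantee for smooth local autoencoders whose *latent rate* $q/s^2$, the number of latents per pixel, is not an integer. Our contributions are the following.

- We prove a trichotomy for non-degenerate stationary priors. The encoder is inaccurate, or the prior has long-range dependence, or the images have an efficiently computable fingerprint. All three thresholds are inverse-polynomial (Theorem 4.5).
- We derive a detector that needs no real images, no generated images and no access to the prior. For finitely dependent sources, its error decays exponentially in the image area (Corollary 4.6).
- We show that neither the fractional rate, nor the encoder, nor the short range of the prior can be dropped. Means and power spectra do not suffice (Section 4.2).
- For non-constant analytic decoders with $q<s^2$ and priors with a density, we prove a qualitative result that needs neither an encoder nor short range (Theorem 4.7).

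## 2. Problem Setup

Images are arrays $x\in(\mathbb R^m)^{\mathbb Z^2}$. Latents are arrays $z\in(\mathbb R^q)^{\Gamma}$ on the grid $\Gamma=s\mathbb Z^2$. Distances between positions use the maximum norm, and $(\tau_ax)(p)=x(p+a)$. A decoder $G$ maps latents to images, and an encoder $E$ maps images to latents.

**Definition 2.1.** Let $L\ge s,q,m$ be an integer. The pair $(G,E)$ is *$L$-regular* if both maps commute with shifts by $\Gamma$, every output depends only on inputs within distance $L$, and every output is a $C^2$ function with first and second partial derivatives bounded by $L$.

For $L$ large enough, this covers convolutional networks with SiLU, GELU or tanh activations, skip connections and arbitrary weights. A *prior* is a law for $z$ that is invariant under shifts by $\Gamma$. The generated image is $x=G(z)$.

**Definition 2.2.** A prior is *$(L,D)$-admissible* if it has the following properties.

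- **(P1) Non-degeneracy.** Adding $h$ to one latent coordinate changes every finite-dimensional marginal by at most $L|h|$ in total variation.
- **(P2) Invertibility on average.** $\mathbb E\|E(G(z))_0-z_0\|_2\le 1/D$.
- **(P3) Short range.** If $f,g$ take values in $[-1,1]$ and depend on $z$ on two subsets of $[-D,D]^2$ at distance more than $L$, then $|\operatorname{Cov}(f,g)|\le 1/D$.

For instance, apply any convolutional sampler of radius $L/2$ to i.i.d. noise, and add independent Gaussian noise of standard deviation $1/L$. The result satisfies (P1) and (P3). The sampler need not be smooth, invertible or efficient.

**Definition 2.3.** A *$D$-test* is a $[-1,1]$-valued function $f$ of the pixels in $[-D,D]^2$ that is $D$-Lipschitz in the Euclidean norm and computable in $D$ operations. An operation is an arithmetic step, a comparison, a sine, or the evaluation of one output of $G$ or $E$ or of one of its first derivatives. The *gap* of $f$ is
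$$\operatorname{gap}(f)=\max_{a\in\mathbb Z^2}\big|\mathbb Ef(\tau_ax)-\mathbb Ef(x)\big| .$$

We model real images as *stationary*, that is, invariant in law under all pixel shifts. Every test has gap zero on such a source. A test with positive gap is a *fingerprint*: its average response is a non-constant periodic pattern.

## 3. Related Work

**Fingerprinting.** Marra et al. (2019) obtain fingerprints by averaging noise residuals, and Frank et al. (2020) use the frequency domain. Afchar et al. (2025) explain spectral peaks through a Fourier analysis of transposed convolutions. These works give no lower bound on the strength of a trace that holds for all weights. Example 4.1 shows that no such bound exists for the power spectrum.

**Inversion.** Albright and McCloskey (2019) attribute images by reconstruction error. Ricker et al. (2024) use the reconstruction error of the autoencoder of a latent diffusion model, and our first family of tests is a shifted version of their statistic. In the other direction, Chen et al. (2022) show under a cryptographic assumption that generators with few latents can fool efficient discriminators. Low dimension alone therefore does not guarantee efficient detection.

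**Uncertainty Principles.** The closest mathematical results are the Balian–Low theorems for shift-invariant spaces (Aldroubi et al., 2011; Tessera and Wang, 2014; Hardin et al., 2018). If lattice translates of $q$ well-localized functions form a Riesz basis, then their span can be invariant under a finer lattice only if the index divides $q$. This is the origin of our divisibility condition. Those theorems concern exact invariance of the range of a linear map. Ours concerns approximate invariance of the law of a nonlinear map, and its conclusion depends on the correlations of the prior (Example 4.4).

**Other Related Work.** Our trichotomy is modeled on the Lieb–Schultz–Mattis theorem for quantum systems at fractional filling (Lieb et al., 1961; Oshikawa, 2000; Hastings, 2004). The proof borrows four ideas: symmetric orthonormalization (Löwdin, 1950), reading squared matrix entries as a flow (Kitaev, 2006), expressing polarization as the phase of a determinant (Resta, 1998), and bounding the variance of a height function by short-range dependence (Holroyd et al., 2017). We prove everything that we need from them.

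## 4. Methodology

### 4.1. Viewing Fingerprints as Broken Symmetry

The decoder places its latents on $\Gamma$, but a stationary law cannot prefer $\Gamma$ to a translate $a+\Gamma$. Let $G_a,E_a$ be the translated maps, with latents on $a+\Gamma$:
$$E_a(x)_{a+u}=E(\tau_ax)_u,\qquad G_a(z)(a+p)=G(\tau_az)(p).$$
They depend only on $a$ modulo $\Gamma$. If there is no fingerprint, each of these $s^2$ autoencoders reconstructs the generated images, and so each supplies local coordinates for them.

We will count the degrees of freedom in a large square, using a different coordinate system near each corner. Up to four local corrections, the count must be an integer. Its mean, however, is $q/s^2$ times the area. Short-range dependence prevents the corrections from making up the difference.

### 4.2. How a Fingerprint Can Be Hidden

In the first three examples, the latents are i.i.d. standard Gaussians.

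**Example 4.1 (Flat Spectrum).** Let $q=m=1$. Choose functions $\psi_a$, $a\in[0,s)^2$, that are centered and orthonormal under the Gaussian law and have bounded first and second derivatives, with $\psi_0(t)=t$. Put $x(u+a)=\psi_a(z_u)$. Subsampling is an exact encoder, and $x$ has the mean and covariance of white noise. Hence, first and second moments cannot suffice.

**Example 4.2 (Integer Rate).** If $q=ms^2$, rearranging the latents of each cell into its pixels gives an invertible decoder with i.i.d. output. There is no fingerprint.

**Example 4.3 (No Encoder).** Fix $s$, let $q=m=1$, and put $x(p)=\sum_{u}e^{-\|p-u\|_2^2/L}z_u$, summing over $u\in\Gamma$ within distance $L$ of $p$. By Poisson summation, the covariance is shift-invariant up to errors $e^{-\Omega(L)}$. The squared 2-Wasserstein distance between centered Gaussians is at most the trace norm of the difference of their covariances. Thus, for fixed $C$, every $L^C$-test has gap $e^{-\Omega(L)}$.

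**Example 4.4 (Long-Range Prior).** Draw a perfect matching of $\mathbb Z^2$, that is, a domino tiling, from the stationary measure of maximal entropy. Its correlations decay, but only polynomially (Burton and Pemantle, 1993; Kenyon, 1997). Color the pixels like a checkerboard. At each black pixel $b$, let $y_b\in\{1,2,3,4\}$ be the direction of its partner, and put $z_b=y_b+\xi_b/L$ with independent standard Gaussians $\xi_b$. Here $s=q=2$.

The image has one value per lattice edge, so $m=2$. The edge leaving $b$ in direction $j$ receives $x_{b,j}=\psi(z_b-j)$, where $\psi$ is smooth, supported in $[-\frac12,\frac12]$, and equal to $1+t$ on $[-\frac14,\frac14]$. The encoder returns $\sum_j\zeta(x_{b,j})(x_{b,j}-1+j)$, where $\zeta$ is a smooth bump that equals $1$ on $[\frac34,\frac54]$ and vanishes at $0$.

Wherever all $|\xi_b|\le L/4$, the encoder is exact. There, $x$ also agrees with the stationary field that places independent $\mathcal N(1,L^{-2})$ values on matched edges and zeros elsewhere. So for fixed $C$ and large $L$, (P1) and (P2) hold with $D=L^C$, and every $L^C$-test has gap $e^{-\Omega(L^2)}$, although the rate is $1/2$.

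The last example shows that no argument about the autoencoder alone can establish a detectable fingerprint.

### 4.3. Introducing the Detector

Define the Jacobians
$$A_a(x)=\nabla G_a(E_a(x)),\qquad B_a(x)=\nabla E_a(x).$$
These are band matrices with operator norm at most $K=9L^4$. Put $d=4K^4L$ and $r=4Ld$. We approximate $\lambda^{-1/2}$ by its truncated binomial series and use it to orthonormalize the columns of $A_a$:
$$\phi(\lambda)=\frac1K\sum_{j=0}^d\binom{2j}{j}4^{-j}\Big(1-\frac\lambda{K^2}\Big)^j,\qquad U_a=A_a\,\phi(A_a^\top A_a),\qquad P_a=U_aU_a^\top .$$
For $u\in a+\Gamma$ and a pixel $p$, let
$$\mu_a(u,p)=\|U_a(p,u)\|_F^2,$$
and set $\mu_a(u,p)=0$ for other $u$. This is the mass that the latents at $u$ send to $p$.

Next, fix $J=r^8$, $t_0=s^2r^{10}$, $t_j=t_0+10rj$, $n=2t_0+1$ and $\Omega=[0,n)^2$. A cut position $t$ assigns to every pixel the corner
$$c_t(p)=\big(n\,\mathbf 1\{p_1\ge t\},\ n\,\mathbf 1\{p_2\ge t\}\big).$$
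Let $\chi_c$ be multiplication by the indicator of $\{p:c_{t_0}(p)=c\}$. For a set $W$ of positions, define
$$M_W=\sum_{c\in\{0,n\}^2}\operatorname{Sym}\big(P_c\,\chi_c\,U_c\mathbf 1_WU_c^\top\big),\qquad \operatorname{Sym}(X)=\tfrac12(X+X^\top).$$
Write $\mathcal T(X)=\sum_{j\le L}(2\pi iX)^j/j!$. Let $\Theta_1(x)$ be the determinant of the principal block of $\mathcal T(M_\Omega)$ on the pixels within distance $20r$ of $(t_0,0)$. Finally, put
$$\gamma_1^{t,t'}=\sum_{\substack{t\le p_1<t'\\|p_2|\le r}}\ \sum_{u:\,u_2\ge0}\big(\mu_{(n,0)}-\mu_{(0,0)}\big)(u,p),\qquad \Xi_1=\Theta_1\exp\Big(-\frac{2\pi i}J\sum_{j=0}^{J-1}\gamma_1^{t_0,t_j}\Big).$$
Define $\Theta_2,\gamma_2,\Xi_2$ in the same way with the two axes exchanged.

The list $\mathcal F$ consists of the following tests.

- **(F1)** $\min\{1,|\cdot|\}$ of each coordinate of $G(E(x))-x$ on $[0,s)^2$.
- **(F2)** $\min\{1,|\cdot|\}$ of each entry, within the band and in the columns of site $0$, of $B_0A_0-I$ and of $A_aB_aA_0-A_0$ for $a\in[0,s)^2$.
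- **(F3)** $\mu_0(0,p)/q$ for $p\in[-r,r]^2$.
- **(F4)** The real and imaginary parts of $\Xi_1/2$ and $\Xi_2/2$.

The list depends only on $G$, $E$ and $L$.

**Theorem 4.5.** *There is an absolute constant $C$ such that the following holds for $L\ge C$ and $D=L^C$. Let $(G,E)$ be $L$-regular with $s^2\nmid q$. Then $\mathcal F$ has at most $D$ members, each of which is a $D$-test. For every $(L,D)$-admissible prior, some $f\in\mathcal F$ has $\operatorname{gap}(f)\ge1/D$.*

*Proof sketch.* Suppose that all gaps are tiny. By (F1) and (F2), the $U_a$ are local orthonormal bases of a common space (Appendix A). The count $\operatorname{tr}M_\Omega$ then has mean close to $qn^2/s^2$ by (F3), and it concentrates once the cut position is averaged (Appendix B). On the other hand, $M_\Omega$ is nearly a projection away from the midpoints of the four sides, so the phase of the count factors over these points (Appendix C). The four factors are nearly independent, and by (F4) opposite factors have nearly conjugate means. This forces $e^{2\pi iq/s^2}=1$ (Appendix D). ∎

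To obtain a detector, compute the averages over $T\times T$ cells,
$$S_{f,a}(x)=T^{-2}\sum_{u\in\Gamma\cap[0,sT)^2}f(\tau_{u+a}x),\qquad f\in\mathcal F,\ a\in[0,s)^2 .$$
Report "generated" if $|S_{f,a}-S_{f,0}|\ge 1/(2D)$ for some $f$ and $a$.

**Corollary 4.6.** *In the setting of Theorem 4.5, let $x$ come from one of the following sources:*

1. *$G$ with an $(L,D)$-admissible prior that is independent on sets at distance more than $L$;*
2. *a stationary law that is independent on sets at distance more than $D$.*

*With probability at least $1-2D^2\exp(-T^2/(2048D^4))$, the detector reports "generated" in the first case and does not in the second. This holds simultaneously for all inputs $x+e$ with $\|e\|_2\le T/(24D^3)$.*

Without an encoder, the gap can be exponentially small (Example 4.3). For analytic decoders of rate below one, the fingerprint nevertheless cannot vanish.

**Theorem 4.7.** *Let $G$ be non-constant and commute with shifts by $\Gamma$. Let each output be a real-analytic function of the latents within distance $L\ge s$, and suppose that $q<s^2$. Then there are a color channel, a pixel set $A$ inside a square of side $6L^3$, and a shift $a$ with the following property. For every prior whose finite-dimensional marginals have densities, the values of $x$ in this channel on $A$ and on $A+a$ have mutually singular laws.*

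## 5. Discussion

The latent rate of Stable Diffusion is $4/64$, and that of its 16-channel successors is $16/64$. Both are fractional. Still, Theorem 4.5 is not a numerical guarantee for deployed systems. The exponent $C$ is large, $L$ can grow exponentially with depth, and (P2) demands a very accurate encoder. Global attention, global normalization and ReLU activations are not covered.

The detector separates a decoder, under all priors in Corollary 4.6 at once, from stationary sources. We do not prove that it separates two upsampling decoders from each other.

## 6. Conclusion

A smooth, local and accurately invertible decoder of fractional rate reveals its grid under every non-degenerate short-range prior. Within this class, no choice of weights or prior can make the fingerprint weaker than inverse-polynomial, and one fixed list of tests always finds it. The true exponent, and an extension to decoders with attention, remain open.

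## Impact Statement

These results support the passive detection of generated media. Their assumptions matter in forensic use. In particular, demosaicing and block compression make real photographs non-stationary, so a periodic trace alone does not prove that an image was generated.

## A. The Shifted Decoders Share a Tangent Space

### A.1. Deterministic Facts

On $(0,K^2]$ we have $0\le\phi(\lambda)\le\lambda^{-1/2}$. Hence, for every image,
$$\|U_a\|\le1,\qquad \|M_W\|\le4,\qquad \sum_p\mu_a(u,p)\le q,\qquad\sum_u\mu_a(u,p)\le m .$$
The block $U_a(p,u)$ vanishes if $p$ and $u$ are more than $r$ apart. It depends only on pixels within distance $r$ of both. The construction is covariant:
$$U_{a+b}(x)(p+b,u+b)=U_a(\tau_bx)(p,u),\tag{1}$$
and the same holds for $A_a$ and $B_a$.

The matrix $I-A_a^\top A_a/K^2$ is a contraction. By telescoping its powers, the entries of $U_a$ are $L^{O(1)}$-Lipschitz in $x$. If $X$ is symmetric with $\|X\|\le4$, then
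$$\|\mathcal T(X)-e^{2\pi iX}\|\le(8\pi)^{L+1}/(L+1)!\,.\tag{2}$$
For $k\times k$ matrices of norm at most $1+\varepsilon$, Hadamard's inequality gives
$$|\det X-\det Y|\le k(1+\varepsilon)^k\|X-Y\|.\tag{3}$$
So for large $L$, the functions $\Theta_1,\Theta_2$ are bounded by $2$ and are $L^{O(1)}$-Lipschitz. All parameters in Section 4.3 are bounded by fixed powers of $L$. Thus $\mathcal F$ consists of $L^{O(1)}$ many $L^{O(1)}$-tests, which proves the first assertion of Theorem 4.5 for every large $C$.

### A.2. Asymptotic Notation

Suppose that the second assertion fails for all large integers $C=\nu$. We obtain a sequence of instances with $L\ge\nu$ and $(L,L^\nu)$-admissible priors, in which every test in $\mathcal F$ has gap below $L^{-\nu}$. We derive a contradiction as $\nu\to\infty$.

A quantity is *polynomial* if it is at most $L^c$ for some fixed $c$. It is *negligible* if it is $o(L^{-c})$ for every fixed $c$. We write $X\approx Y$ if $\mathbb E\min\{1,|X-Y|\}$ is negligible. For arrays and matrices this is meant entrywise, uniformly in all indices. We use three facts.

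- The relation $\approx$ is preserved by functions of polynomially many arguments with polynomial Lipschitz constant. By Markov's inequality, polynomially many such relations hold together, with negligible error, outside an event of negligible probability.
- For polynomially bounded variables, $X\approx Y$ implies $\mathbb EX\approx\mathbb EY$.
- By (P3), polynomially bounded functions of $x$ on two subsets of $[-3n,3n]^2$ at distance more than $3L$ have negligible covariance.

### A.3. A Common Projection

**Lemma A.1.** *Let $F$ depend on finitely many latents and have polynomially bounded first and second derivatives. If $F(z)\approx0$, then $\nabla F(z)\approx0$.*

*Proof.* Let $\varepsilon>0$ be a negligible bound on $\mathbb E\min\{1,|F(z)|\}$, and put $h=\varepsilon^{1/4}$. Let $z'$ be $z$ with $h$ added to coordinate $k$. By Markov's inequality and (P1), both $|F(z)|$ and $|F(z')|$ are at most $h^2$, except with probability $2h^2+Lh$. In that case, Taylor's formula gives $|\partial_kF(z)|\le2h+L^{O(1)}h$. ∎

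**Lemma A.2.** *For all $a,b$, we have $B_aA_a\approx I$ and $A_aB_aA_b\approx A_b$.*

*Proof.* By (P2), $E(x)\approx z$. Hence $G(E(x))\approx x$ and $A_0\approx\nabla G(z)$. The tests (F1) have negligible gap, so $G_a(E_a(x))\approx x$ for every $a$.

Apply Lemma A.1 to the coordinates of $E(G(z))-z$ and of $G_a(E_a(G(z)))-G(z)$. The chain rule gives $B_0A_0\approx I$ and $A_aB_aA_0\approx A_0$. The tests (F2) have negligible gap, so these relations also hold at $\tau_bx$ for every $b$. By covariance, this is the claim. ∎

**Proposition A.3.** *Put $P=P_0$ and $\rho(p)=\operatorname{tr}P(p,p)$. For every $a$, we have $U_a^\top U_a\approx I$ and $P_a\approx P$. In particular, for $u\in a+\Gamma$ and all $p$,*
$$\sum_{p'}\mu_a(u,p')\approx q,\qquad\sum_{u'}\mu_a(u',p)\approx\rho(p).\tag{4}$$

*Proof.* Let $S=A_a^\top A_a$ and fix a site. By Lemma A.2, outside an event of negligible probability, every vector $v$ supported within $10r$ of this site satisfies
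$$\|v\|\le2\|B_aA_av\|\le2K\|A_av\| .$$
So the principal submatrix of $S$ on this box has spectrum in $[1/(4K^2),K^2]$. On that interval, $|\phi(\lambda)-\lambda^{-1/2}|\le4K^3e^{-L}$. The columns of $\phi(S)S\phi(S)$ at the chosen site are determined by this submatrix. Therefore $U_a^\top U_a=\phi(S)^2S\approx I$.

It follows that $P_aA_a=A_a\phi(S)^2S\approx A_a$. Since $A_b\approx A_aB_aA_b$, we get $P_aA_b\approx A_b$, and hence $P_aP_b\approx P_b$. Transposing gives $P_bP_a\approx P_b$, while exchanging $a$ and $b$ gives $P_bP_a\approx P_a$. Thus $P_a\approx P_b$. Taking traces of diagonal blocks yields (4). ∎

## B. The Count Concentrates at a Fractional Value

For a finite set $W$ and an integer $t\in[t_0,t_J]$, define
$$N_W(t)=\sum_p\sum_{u\in W}\mu_{c_t(p)}(u,p),\qquad N(t)=N_\Omega(t),\qquad \bar N=\frac1J\sum_{j=0}^{J-1}N(t_j).$$
We abbreviate $x^\uparrow=\tau_{(0,n)}x$ and $x^\rightarrow=\tau_{(n,0)}x$.

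**Lemma B.1.** $\mathbb EN(t)\approx qn^2/s^2$.

*Proof.* Let $w(v)=\mathbb E\mu_0(0,v)$, which vanishes outside $[-r,r]^2$. By (1) and the tests (F3), $\mathbb E\mu_a(u,p)\approx w(p-u)$ for $u\in a+\Gamma$. By (4), the total mass of $w$ is $\approx q$, and its mass on each coset of $\Gamma$ is $\approx\mathbb E\rho(0)$. Hence each coset has mass $\approx q/s^2$.

Grouping the pairs $(u,p)$ by $v=p-u$ gives $\mathbb EN(t)\approx\sum_vw(v)k(v_1)k(v_2)$, where
$$\begin{aligned}k(b)&=\#\{0\le j<t-b:\ j\equiv0 \bmod s\}+\#\{t-b\le j<n:\ j\equiv n\bmod s\}\\&=\Big\lceil\frac{t-b}s\Big\rceil+\Big\lfloor\frac{n-t+b}s\Big\rfloor=\frac{n-1}s+\mathbf 1\{t-b\equiv1\bmod s\}.\end{aligned}$$
The function $k$ has period $s$ and sums to $n$ over one period. The claim follows. ∎

**Lemma B.2.** *For $t\le t'$,*
$$N(t)-N(t')\approx\gamma_1^{t,t'}(x)-\gamma_1^{t,t'}(x^\uparrow)+\gamma_2^{t,t'}(x)-\gamma_2^{t,t'}(x^\rightarrow).$$

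*Proof.* Only pixels with $p_1\in[t,t')$ or $p_2\in[t,t')$ change their corner. If the box of radius $r$ around $p$ lies inside $\Omega$, then $p$ contributes $\approx\rho(p)$ for every corner, by (4). If the box lies outside $\Omega$, then $p$ contributes $0$. Four rectangles of pixels remain, one on each side of $\Omega$.

The bottom rectangle contributes $\gamma_1^{t,t'}(x)$ by definition. The top rectangle contributes
$$\sum_{\substack{t\le p_1<t'\\|p_2-n|\le r}}\ \sum_{u:\,u_2<n}\big(\mu_{(n,n)}-\mu_{(0,n)}\big)(u,p).$$
By (4), the inner sum taken over all $u$ is $\approx0$. We may therefore sum over $u_2\ge n$ instead and change the sign. By (1), the result is $-\gamma_1^{t,t'}(x^\uparrow)$. The left and right rectangles are treated in the same way. ∎

The next lemma is the key to concentration. The count can be read off either from inside the square or from outside it.

**Lemma B.3.** *If $|t-t'|\ge10r$, then $\operatorname{Cov}(N(t),N(t'))$ is negligible.*

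*Proof.* Let $H_t$ be the union of the lines $p_1=t$ and $p_2=t$. If $u$ is farther than $r$ from $H_t$, then $c_t$ is constant within distance $r$ of $u$. By (4), the total contribution of $u$ is then $\approx q$ or $0$, depending only on its position. This gives the following observation.

> (∗) Up to $\approx$, $N_W(t)$ is a function of the pixels within distance $r$ of those $u\in W$ that lie within distance $r$ of $H_t$.

In particular, $N(t')$ is $\approx$ a function of the pixels within $2r$ of $H_{t'}\cap\Omega$.

Now let $\Omega'$ be $\Omega$ enlarged by $10r$ on every side, so that $N(t)=N_{\Omega'}(t)-N_{\Omega'\setminus\Omega}(t)$. By the first relation in (4),
$$N_{\Omega'}(t)\approx q\,|\Omega'\cap\Gamma|+\sum_p\sum_{u\in\Omega'}\big(\mu_{c_t(p)}-\mu_0\big)(u,p).$$
By the second relation, the inner sum is $\approx0$ unless $p$ is within $r$ of the boundary $\partial\Omega'$. Combine this with (∗) for $W=\Omega'\setminus\Omega$. We find that $N(t)$ is $\approx$ a function of the pixels within $2r$ of
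$$\partial\Omega'\cup\big(H_t\cap(\Omega'\setminus\Omega)\big).$$
This set is at distance at least $9r$ from $H_{t'}\cap\Omega$. The two approximating functions are polynomially bounded and depend on pixel sets at distance at least $5r>3L$. Their covariance is therefore negligible. ∎

**Proposition B.4.** *For large $\nu$, we have $\big|\mathbb Ee^{2\pi i\bar N}-e^{2\pi iq/s^2}\big|\le1/s^2$.*

*Proof.* For $t'=t+10r$, each of the four terms in Lemma B.2 has absolute value at most $10r(2r+1)m$. Their sum is at most $r^3$ in absolute value. By Lemma B.3, up to negligible errors,
$$\operatorname{Var}N(t_j)+\operatorname{Var}N(t_{j+1})=\operatorname{Var}\big(N(t_j)-N(t_{j+1})\big)\le r^6 .$$
Applying Lemma B.3 to all pairs gives $\operatorname{Var}\bar N\le r^6/J=r^{-2}$, again up to a negligible error. With Lemma B.1, we obtain $\mathbb E|\bar N-qn^2/s^2|\le2/r$ for large $\nu$. It remains to note that $n\equiv1\bmod s^2$ and $4\pi/r\le1/s^2$. ∎

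## C. The Phase of the Count Is Local

**Proposition C.1.** $e^{2\pi iN(t_0)}\approx\Theta_1(x)\,\overline{\Theta_1(x^\uparrow)}\;\Theta_2(x)\,\overline{\Theta_2(x^\rightarrow)}$.

*Proof.* Write $X=M_\Omega$, $Y=M_{\Omega^c}$ and $\Pi_c=U_c\mathbf 1_\Omega U_c^\top$. Both $X$ and $Y$ are real and symmetric, with norm at most $4$ and bandwidth at most $4r$. The matrix $X$ is supported in a box of polynomial size.

By Proposition A.3, we have $P^2\approx P$, $\Pi_c^2\approx\Pi_c$ and $P\Pi_c\approx\Pi_c\approx\Pi_cP$. Since $\sum_c\chi_c=I$, it follows that
$$X+Y\approx P,\qquad PX\approx X\approx XP,\qquad\operatorname{tr}X\approx\sum_c\operatorname{tr}(\chi_c\Pi_c)=N(t_0).\tag{5}$$
Call $(t_0,0)$, $(t_0,n)$, $(0,t_0)$ and $(n,t_0)$ the *junctions*.

*Step 1: $X$ is a projection away from the junctions.* Let $p$ be farther than $20r$ from every junction. Then $p$ is farther than $10r$ from $\partial\Omega$, or farther than $10r$ from $H_{t_0}$. Consider the rows of $X$ within $4r$ of $p$. In the first case, they are all $\approx$ the rows of $P$, or all zero. In the second case, they are $\approx$ the rows of a single $\Pi_c$. In both cases, row $p$ of $X^2-X$ is $\approx0$.

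*Step 2: the determinant factors.* Let $V=e^{2\pi iX}$, viewed as a finite unitary matrix on $[-3n,3n]^2$. Write $e^{2\pi i\lambda}-1=(\lambda^2-\lambda)h(\lambda)$ with $h$ entire. Then $V-I=(X^2-X)h(X)$, and $\|h(X)\|$ is bounded by an absolute constant.

By Step 1, the rows of $V-I$ outside the four boxes of radius $20r$ around the junctions are $\approx0$. So are the columns, because $V^\top=V$. Entries that connect different boxes are negligible by (2), since $\mathcal T(X)$ has bandwidth at most $4rL$.

Let $V_{\rm bottom},V_{\rm top},V_{\rm left},V_{\rm right}$ be the principal blocks of $V$ on the four boxes. They are contractions, so (3) and (5) give
$$e^{2\pi iN(t_0)}\approx\det V\approx\det V_{\rm bottom}\,\det V_{\rm top}\,\det V_{\rm left}\,\det V_{\rm right}.$$
By (2) and (3), $\det V_{\rm bottom}\approx\Theta_1(x)$ and $\det V_{\rm left}\approx\Theta_2(x)$.

*Step 3: opposite sides are conjugate.* Outside an event of negligible probability, $P^2\approx P$ and the matrix relations in (5) hold with a negligible error $\varepsilon$ in operator norm on vectors supported in $[-3n,3n]^2$. Let $v$ be a coordinate vector in one of the four boxes. Applying up to $L+1$ of the matrices $X,Y,P$ keeps its support in this region. Using $(P-X)(I-P)\approx0$ and $(I-P)X\approx0$, induction gives
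$$\big\|Y^jv-\big[(I-X)^j-(I-P)\big]v\big\|\le C_0^{\,j}\,\varepsilon\qquad(1\le j\le L)$$
for an absolute constant $C_0$.

Multiply by $(2\pi i)^j/j!$ and sum over $j$. The accumulated error is at most $e^{2\pi C_0}\varepsilon$, and the tails of the series are negligible. Since $e^{2\pi i}=1$, we obtain
$$\mathcal T(Y)v\approx e^{2\pi i(I-X)}v=\overline V v,$$
where the bar denotes entrywise conjugation.

Near the bottom junction, $\Omega$ is the half-plane $u_2\ge0$, and the corners in use are $(0,0)$ and $(n,0)$. Near the top junction, $\Omega^c$ is the half-plane $u_2\ge n$, and the corners are $(0,n)$ and $(n,n)$. By (1), the top block of $\mathcal T(Y)$ at $x$ therefore equals the bottom block of $\mathcal T(X)$ at $x^\uparrow$. Hence $\det V_{\rm top}\approx\overline{\Theta_1(x^\uparrow)}$. In the same way, $\det V_{\rm right}\approx\overline{\Theta_2(x^\rightarrow)}$. ∎

## D. Proofs of Theorem 4.5 and Corollary 4.6

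*Proof of Theorem 4.5.* Average Lemma B.2 over $(t,t')=(t_0,t_j)$ for $0\le j<J$, and insert the result into Proposition C.1. This gives
$$e^{2\pi i\bar N}\approx\Xi_1(x)\,\overline{\Xi_1(x^\uparrow)}\;\Xi_2(x)\,\overline{\Xi_2(x^\rightarrow)} .$$
Each factor is bounded by $2$ and depends only on pixels within $11r^9$ of its junction. The junctions are at mutual distance at least $t_0\ge4r^{10}$. By (P3), the expectation of the product is $\approx$ the product of the expectations. The tests (F4) have negligible gap, so
$$\mathbb Ee^{2\pi i\bar N}\approx|\mathbb E\,\Xi_1(x)|^2\,|\mathbb E\,\Xi_2(x)|^2\in[0,\infty).$$

Since $s^2\nmid q$, we have $s\ge2$, and the distance from $e^{2\pi iq/s^2}$ to $[0,\infty)$ is at least $\sin(2\pi/s^2)\ge4/s^2$. As $1/s^2\ge L^{-2}$ is not negligible, this contradicts Proposition B.4. ∎

*Proof of Corollary 4.6.* We use the following form of Hoeffding's inequality (Janson, 2004, Theorem 2.1). If $N$ variables in $[-1,1]$ can be split into $k$ classes, each consisting of independent variables, then their average deviates from its mean by at least $\delta$ with probability at most $2\exp(-\delta^2N/(2k))$.

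Split the terms of $S_{f,a}$ according to $u/s$ modulo $4D$. For both sources, this gives at most $16D^2$ classes of independent terms. Take $\delta=1/(8D)$ and a union bound over the at most $D^2$ pairs $(f,a)$. With the stated probability, every $S_{f,a}(x)$ is at distance less than $1/(8D)$ from its mean.

Each pixel lies in at most $(2D+1)^2$ of the windows. By the Cauchy–Schwarz inequality,
$$|S_{f,a}(x+e)-S_{f,a}(x)|\le D(2D+1)\|e\|_2/T\le1/(8D).$$
So each observed difference $S_{f,a}-S_{f,0}$ is at distance less than $1/(2D)$ from $\mathbb Ef(\tau_ax)-\mathbb Ef(x)$. For a stationary source, the latter is always zero. For the generator, Theorem 4.5 provides a pair $(f,a)$ for which it has absolute value at least $1/D$. ∎

## E. Proof of Theorem 4.7

The argument adapts the fact that transcendence degrees in difference algebra are integers (Levin, 2008).

Choose a channel and a pixel $p_0$ at which $G$ is non-constant, and let $G_p$ be the output at $p$ in this channel. Analytic functions of finitely many latents form an integral domain. Call a finite pixel set *dependent* if the gradients $\nabla G_p$ of its pixels are linearly dependent over the field of fractions.

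A square of side $\ell=6L^3$ involves at most $(q/s^2)(\ell+3L)^2$ latent coordinates. This is less than $\ell^2$, because $\sqrt q/s\le1-1/(2L^2)$. So the square is dependent. Among all dependent sets that fit in some square of side $\ell$, let $A$ have the smallest cardinality.

Suppose that every translate of $A$ is dependent. By minimality, all proper subsets of these translates are independent. Hence every $\nabla G_p$ lies in the span of the gradients at lexicographically smaller pixels within distance $\ell$ of $p$. By induction, the gradients on a $k\times k$ square are spanned by those within distance $\ell$ of its boundary. Their rank is therefore $O(k)$ as $k\to\infty$.

However, the pixels in $p_0+(2L+1)\Gamma$ have non-zero gradients and depend on disjoint sets of latents. So the rank is at least a positive constant times $k^2$. This contradiction shows that some translate $A+a$ is independent.

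The Jacobian of $z\mapsto(G_p(z))_{p\in A}$ has rank below $|A|$ everywhere. By Sard's theorem, the image of this map is a Lebesgue null set. For $A+a$, some maximal minor of the Jacobian is a non-zero analytic function, so the map is a submersion almost everywhere. It therefore sends a law with a density to a law with a density. The two laws are mutually singular. ∎
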